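# Domains of attraction of $(X,X^2)$ and all limit laws of the $t$-statistic and the sample coefficient of variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Omey showed that if $X\ge0$ and $(X,X^2)$ lies in a bivariate domain of attraction, then the ratio $T(n)=\sum X_i^2/(\sum X_i)^2$, the sample coefficient of variation $SV(n)$ and the squared Student statistic $t^2(n)$ converge after centering and scaling. We prove the converse, for arbitrary norming sequences and without moment or tail assumptions. We also solve the problem for $t(n)$ and $t^2(n)$ for every real $X$. The statistic $t(n)$ has a nondegenerate limit under some centering and scaling in exactly three cases: the uncentered sums are attracted to a stable law; the sums are relatively stable and $X^2$ is in a domain of attraction; or the tails are slowly varying and balanced.

**Keywords and Phrases**

Domains of attraction, converse limit theorems, relative stability, self-normalized sums, sample coefficient of variation, non-central $t$-statistic

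# 1 Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. real random variables that are not constant. Put
$$S_n=\sum_{i=1}^nX_i,\qquad Q_n=\sum_{i=1}^nX_i^2,\qquad R_n=S_n/\sqrt{Q_n},$$
with $0/0=0$. With $\overline X=S_n/n$ and $s^2=Q_n/n-\overline X^2$, we study
$$T(n)=\frac{Q_n}{S_n^2},\qquad SV(n)=\sqrt{nT(n)-1},\qquad t(n)=\frac{\sqrt n\,\overline X}{s}=\frac{R_n}{\sqrt{1-R_n^2/n}}$$
and $t^2(n)$. These are finite with probability tending to 1. We say that a sequence $W_n$ *has a limit law* if there are $a_n>0$, real $b_n$ and a nondegenerate $Z$ such that
$$(W_n-b_n)/a_n\Longrightarrow Z.\tag{1}$$

For $X\ge0$, Omey [15, Theorem 3] determined when $(X,X^2)$ is in a bivariate domain of attraction. From this he derived the limits of $T(n)$ [15, Theorem 4], of $SV(n)$ and of $t^2(n)$. Omey and Van Gulck [16] treated real $X$. Further limit theorems under moment or regular variation assumptions are in [1], [10] and, for the non-central $t$-statistic, in Bentkus, Jing, Shao and Zhou [2].

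The closest converse theorems concern statistics that are neither centered nor scaled. Giné, Götze and Mason [9] characterized the standard normal limit of $t(n)$; see [11] for triangular arrays. Chistyakov and Götze [4] characterized convergence of $t(n)$ itself, settling a conjecture from [12]. Fuchs, Joffe and Teugels [8] related the limit of $ET(n)$ to regular variation.

Free norming sequences are needed whenever $EX\neq0$. They also create a new difficulty: the laws of the statistic might keep moving within one affine type without converging. Our main result, Theorem 7, gives necessary and sufficient conditions for (1). It shows in particular that the hypotheses of [15, Theorem 4] are necessary (Corollary 8). To our knowledge neither statement was known. The proof does not use [4].

Section 2 fixes the conditions and collects basic facts. Section 3 studies supports, tails and moments of subsequential limits of $R_n$. Section 4 contains the main theorem, and Section 5 some remarks.

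We write $g\in RV(\alpha)$ if $g$ is regularly varying with index $\alpha$, see [3]. The positive constants $c,C$ may change from line to line. A non-integer index is rounded up. We put $\mu=EX$ and $\mu_2=EX^2$ when these exist.

# 2 Domains of attraction

## 2.1 Univariate case

Define
$$H(x)=P(|X|>x),\qquad m(x)=E\max(-x,\min(X,x)),\qquad U(x)=E\min(X^2,x^2).$$
We write $X^2\in D(\rho)$ if $X^2$ is attracted to a stable variable $Y(\rho)$ of index $\rho$. For $\rho<2$ this means $H\in RV(-2\rho)$. For $\rho=2$ it means $E\min(X^4,x^4)\in RV(0)$, and we include constant $X^2$ in this case.

We use two classical facts, see [3, Chapter 8], [5], [7].

- $U\in RV(0)$ iff $X$ is attracted to the normal law, iff $Q_n/c_n\xrightarrow{P}1$ for some constants $c_n$.
- $H\in RV(0)$ iff $\max_{i\le n}X_i^2/Q_n\xrightarrow{P}1$, iff $\max_{i\le n}|X_i|/\sum_{i\le n}|X_i|\xrightarrow{P}1$.

Our three conditions are the following.

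**(A)** For some $a(n)>0$, $S_n/a(n)$ converges to a nondegenerate, necessarily strictly stable, law.

**(B)** $X^2\in D(\rho)$ for some $\rho\in(0,2]$, and
$$x|m(x)|/U(x)\to\infty\qquad(x\to\infty).\tag{2}$$

**(C)** $H\in RV(0)$ and $P(X>x)/H(x)\to p$ for some $p\in(0,1)$.

We need convergence of types in the following form.

**(T)** Suppose that (1) holds, that $e_n>0$, and that $W_n/e_n\Longrightarrow W$ in $[-\infty,\infty]$ along a subsequence. Then either $(a_n,b_n)/e_n\to(a,b)$ with $a\ge0$ and $W\overset d=aZ+b$, or $P(|W|<\infty)\le\max_zP(Z=z)<1$.

Indeed, if $(a_n+|b_n|)/e_n$ is unbounded, then $P(|W|<\infty)\le P(aZ+b=0)$ for a limit point $(a,b)$ of $(a_n,b_n)/(a_n+|b_n|)$. If it is bounded, use the fact that the law of $aZ+b$ determines $(a,b)$.

## 2.2 Multivariate case

A star, as in $S_n^*,Q_n^*,R_n^*$, refers to a sample whose size is an independent Poisson variable with real mean $n$. The first lemma allows us to pass between starred and unstarred quantities.

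**Lemma 1** *If $k/n\to1$, then $Q_k/Q_n\xrightarrow{P}1$ and $R_k=R_n(1+o_P(1))+o_P(1)$. The same holds with $Q_n^*,R_n^*$ in place of $Q_k,R_k$.*

**Proof.** Say $k\le n$, and put $\delta=1-k/n$. Given the unordered sample, the last $n-k$ terms are drawn without replacement. Their sum has mean $\delta S_n$ and variance at most $\delta Q_n$. Their sum of squares has mean $\delta Q_n$. This proves the first claim, and conditioning on the sample size gives the second. ∎

Put $\Delta=nU(x)/x^2$. Uniformly in $n$ and $x$, with or without stars,
$$S_n=nm(x)+O_P(\sqrt\Delta)\,(x+\sqrt{Q_n}),\qquad Ee^{-Q_n/x^2}\le e^{-\Delta/2}.\tag{3}$$
For the first relation, apply Chebyshev's inequality to the terms cut off at $\pm x$. Apply Cauchy–Schwarz to the terms with $|X_i|>x$, whose expected number is at most $\Delta$. The second relation follows from $1-e^{-y}\ge\frac12\min(y,1)$.

Part (i) of the next lemma is a form of the known criterion for relative stability, cf. [13].

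**Lemma 2** *(i) We have $|R_n|\xrightarrow{P}\infty$ iff (2) holds. In that case $S_n/d_n\xrightarrow{P}1$ for constants $d_n$ of fixed sign.*

*(ii) Let $e_n\to\infty$ along a subsequence. Along a further subsequence, for all $\tau>0$,*
$$R_{\tau n}/e_n\Longrightarrow\varepsilon\tau/\sqrt{Q(\tau)}\quad\text{in }[-\infty,\infty].$$
*Here $\varepsilon=\pm1$ is constant, $Q(\tau)\in[0,\infty]$, and $Ee^{-\lambda Q(\tau)}=(Ee^{-\lambda Q(1)})^\tau$ for $\lambda>0$.*

**Proof.** (i) Suppose that $|R_n|\xrightarrow{P}\infty$. Let $x\to\infty$ and $n=\lceil x^2/U(x)\rceil$. By (3), $P(Q_n\ge cx^2)\ge c$, and on this event $|R_n|\le Cn|m(x)|/x+O_P(1)$. This gives (2).

Conversely, under (2) we can choose $x=x_n$ with $\Delta\to0$ so slowly that $n|m(x_n)|/x_n\to\infty$. Then $Q_n=o_P(x_n^2)$ and $S_n/(nm(x_n))\xrightarrow{P}1$. The continuous function $m$ eventually has fixed sign.

(ii) Choose $x=x_n$ with $\Delta=\min(e_n,\sqrt n)$. By (3), $Q_{\tau n}/x_n^2\xrightarrow{P}\infty$ and
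$$R_{\tau n}=\lceil\tau n\rceil m(x_n)/\sqrt{Q_{\tau n}}+O_P(\sqrt{e_n}).$$
Pass to a subsequence on which $m(x_n)$ has fixed sign and $e_n^2Q_n/(nm(x_n))^2$ converges in $[0,\infty]$, and take Laplace transforms. If $m(x_n)=0$, take $Q(\tau)=\infty$. ∎

Helly's theorem and the convergence criterion for infinitely divisible laws give the following standard fact, cf. [7, Chapter XVII], [14].

**(J)** Let $v_n\to\infty$, with $nU(v_n)/v_n^2$ and $nm(v_n)/v_n$ bounded. Along a subsequence there are $M_n\to\infty$, $\kappa\ge0$ and a Lévy process $L$ such that $nH(M_nv_n)\to\kappa$ and, after the terms with $|X_i|>M_nv_n$ are discarded,
$$(S^*_{\tau n}/v_n,\;Q^*_{\tau n}/v_n^2)\Longrightarrow(L_\tau,[L]_\tau)\qquad(\tau>0).$$

Here $[L]$ is the quadratic variation. The discarded terms are independent of the others. Under (A) the whole sequence converges, with $v_n=a(n)$, $\kappa=0$ and $L$ strictly stable.

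# 3 Subsequential limits of $S_n/\sqrt{Q_n}$

## 3.1 Supports

Write $|X_i|$ as a nonincreasing function of a uniform variable $V_i$, the pairs $(X_i,V_i)$ being i.i.d. Let $X_{(1)},X_{(2)},\dots$ correspond to $V_{(1)}<V_{(2)}<\cdots$.

**Lemma 3** *Suppose that $R_n\Longrightarrow R$ along a subsequence, with $R$ finite. Let $\ell$ be the left endpoint of the support of $|R|$.*

*(i) If $R$ is bounded, then $|R|=1$. Along the subsequence, $X_{(1)}^2/Q_n\xrightarrow{P}1$, $S_n/X_{(1)}\xrightarrow{P}1$, and $|R_n|$ has no limit law.*

*(ii) We have $\ell\notin(0,1)$. If $\ell>1$, then along a further subsequence $R_{\tau n}\Longrightarrow R(\tau)$ for all $\tau$, where $|R(\tau)|/\sqrt\tau\xrightarrow{P}c>0$ as $\tau\to\infty$.*

**Proof.** A superscript $(j)$ means that $X_{(1)},\dots,X_{(j)}$ are deleted. The trimmed sample has density $\binom nj(\min V_i)^j$ with respect to an i.i.d. sample of size $n-j$. These densities are bounded in $L^2$, so tightness and convergence in probability carry over to trimmed samples. In particular, by Lemma 1, $R_n^{(j)}$ is tight.

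*A construction.* Suppose that events $E_n$ for the Poisson sample satisfy $P(E_n)\ge\delta$, and that $0<X_{(1)}^2\le(1-\delta)Q_n^*$ on $E_n$. Split the sample by fair coins into two independent parts, with sums of squares $Q',Q''$. Given the sample, $(Q'-Q'')^2$ has mean $\sum X_i^4$, which is at most $(1-\delta)Q_n^{*2}$ on $E_n$. Hence
$$P(E_n,\ |\log Q'-\log Q''|\le C)\ge c.$$
Cut the line into intervals $I_j$ of length $C$ and put $p_j=P(\log Q'\in I_j)$. The indices with $p_j<\eta$ contribute at most $\sum_j\eta(p_{j-1}+p_j+p_{j+1})\le3\eta$ to this probability. There are at most $1/\eta$ other indices. Taking $\eta$ small, we find $v_n$ with
$$P(E_n,\ v_n^2\le Q_n^*\le Cv_n^2)\ge c.\tag{4}$$

Necessarily $v_n\to\infty$. By (3), (4) and the tightness of $R_n$, (J) applies. It gives a Lévy process with $P([L]_1>0)>0$. Let $\nu$ be its Lévy measure and $\Sigma$ the support of $(L_1,[L]_1)$. Since $R$ is finite,
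$$y/\sqrt q\in\operatorname{supp}R\ \text{ if }(y,q)\in\Sigma,\ q>0;\qquad L_1=0\text{ a.s. on }\{[L]_1=0\}.\tag{5}$$
The set $\Sigma$ is stable under addition of $(x,x^2)$ for $x\in\operatorname{supp}\nu$. If $L$ has a Gaussian part, $\Sigma$ contains a line $\mathbb R\times\{q\}$ with $q>0$. So whenever the construction is possible, $R$ is unbounded.

(i) The construction is impossible along every further subsequence, so $X_{(1)}^2/Q_n\xrightarrow{P}1$. Then also $X_{(2)}^2/Q_n^{(1)}\xrightarrow{P}1$, and $S_n^{(2)}=R_n^{(2)}(Q_n^{(2)})^{1/2}=o_P(|X_{(2)}|)$. With $\xi_n=X_{(2)}/X_{(1)}\xrightarrow{P}0$, we obtain $S_n/X_{(1)}\xrightarrow{P}1$ and
$$|R_n|-1=\xi_n(1+o_P(1)).$$

Suppose that $(|R_n|-1-b_n)/a_n$ has a nondegenerate limit. Then $e_n=a_n+|b_n|\to0$, and $\xi_n$ is $O_P(e_n)$ but not $o_P(e_n)$. The three pairs $(nV_{(i)},nV_{(j)})$, $i<j\le3$, converge in total variation to mutually absolutely continuous laws. So the three ratios $|X_{(j)}/X_{(i)}|$ obey the same $O_P$ bounds. We get in turn $X_{(3)}/X_{(2)}=O_P(e_n)$, $X_{(3)}/X_{(1)}=O_P(e_n^2)$ and $\xi_n=O_P(e_n^2)$, a contradiction.

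(ii) Let $\ell>0$, $\ell\neq1$. When $X_{(1)}^2>(1-\delta)Q_n$ we have $\big||R_n|-1\big|\le\delta+\sqrt\delta\,|R_n^{(1)}|$. Hence the construction is possible for small $\delta$. If $\ell<1$ we can take $E_n\subset\{|R_n^*|\le(1+\ell)/2\}$, and then (4) gives $P(L_1^2<[L]_1)>0$.

By (5), $L$ has no Gaussian part. Its jumps have one sign, since otherwise adding jumps sends $q\to\infty$ with $y$ bounded. Say they are positive.

Suppose that $P(L_1<0)>0$. Then $\Sigma$ contains a point with $y<0<q$. Also $\nu$ is infinite, because for finite $\nu$ the drift vanishes by (5). Adding small jumps now brings $y$ arbitrarily close to $0$, contrary to $\ell>0$. So $L$ is a subordinator. Then $L_1^2\ge[L]_1$, and therefore $\ell>1$.

Since $1\notin\operatorname{supp}|R|$, no single term can dominate. Thus $\kappa=0$, and $\nu$ has bounded support and infinite mass. It follows that $R(\tau)=L_\tau/\sqrt{[L]_\tau}$, and the law of large numbers ends the proof. ∎

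## 3.2 Tails

The next lemma compares tails at two sample sizes. As in Shao [17], we combine exponential tilting with the formula
$$\sup_{u\ge0}\,(uS-u^2Q/2)=\tfrac12\max(S/\sqrt Q,0)^2.\tag{6}$$

**Lemma 4** *For each $\tau>0$ there is a $C$ with the following property. If $x\ge C$, $h\ge2$, $nP(X\ne0)>h+2$ and $P(R_n^*\ge x)\ge e^{-h}$, then*
$$P\big(R_{\tau n}^*\ge\sqrt{\tau x^2-C}\big)\ge(xh)^{-C}e^{-\tau h}.$$

**Proof.** (a) A centered compound Poisson variable $\zeta$ with jumps at most $\theta>0$ satisfies $P(\zeta\ge-\theta)\ge c_0$, where $c_0>0$ is absolute. This is a variant of Feige's inequality [6].

To prove it, take $\theta=1$ and $\chi(\lambda)=\log Ee^{\lambda\zeta}\ge0$. Since $e^{2w}-1-2w\le C(e^w-1-w)$ for $w\le1$, we have $\chi(2\lambda)\le C\chi(\lambda)$ for $0<\lambda\le1$. Choose $\lambda\le1$ with $\chi(\lambda)=1$ if possible, and $\lambda=1$ otherwise. The Paley–Zygmund inequality gives $P(\lambda\zeta\ge\chi(\lambda)-1)\ge c_0$, and this event implies $\zeta\ge-1$.

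(b) Let $\xi$ be a compound Poisson process with jumps at most $1$. Suppose that $P(\xi_1\ge y)\ge e^{-h}$, where $y>0$ and $h\ge2$. We claim that
$$P(\xi_\tau\ge\tau y-C)\ge h^{-C}e^{-\tau h}.\tag{7}$$
Let $D\ge25$ be a large absolute constant and put $y_0=y-D/\tau$. If $E\xi_1\ge y_0$, use (a). Otherwise put $\chi(\theta)=\log Ee^{\theta\xi_1}$ and choose $\theta>0$ with $\chi'(\theta)=y_0$. This is possible because $\xi$ has positive jumps. Markov's inequality gives $\theta y-\chi(\theta)\le h$, so
$$J:=\tau(\theta y_0-\chi(\theta))\le\tau h-D\theta.$$

Let $\widetilde P$ have density $e^{\theta\xi_\tau-\tau\chi(\theta)}$. Under $\widetilde P$, $\zeta=\theta(\xi_\tau-\tau y_0)$ is centered compound Poisson. Its Lévy measure $\pi$ lives on $(-\infty,\theta]$ and satisfies $\int(e^{-w}-1+w)\,\pi(dw)=J$. So for $M=\theta+C\log h\ge1$, with $C$ large enough,
$$\sigma^2:=\int w^2\,d\pi\le CMh,\qquad\int|w|^3\,d\pi\le M\sigma^2+1.$$
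If $\sigma\ge25M$, the Berry–Esseen error for $\zeta/\sigma$ is at most $\sigma^{-3}\int|w|^3d\pi\le2M/\sigma$. Hence $\widetilde P(0<\zeta\le25M)\ge M/\sigma\ge ch^{-1/2}$. If $\sigma<25M$, then (a) and Chebyshev's inequality give $\widetilde P(-\theta\le\zeta\le DM)\ge c_0/2$. In both cases
$$P(\xi_\tau\ge\tau y_0-1)=e^{-J}\widetilde E(e^{-\zeta};\zeta\ge-\theta)\ge ch^{-1/2}e^{-J-DM}.$$
This proves (7).

(c) Put $\psi(s)=E(1-e^{-sX^2})$ and choose $s_0$ with $n\psi(s_0)=h+2$. Then $P(s_0Q_n^*<1)\le e^{-h-1}$. The variable
$$\xi^{(s)}=x\sqrt s\,S_n^*-x^2sQ_n^*/2$$
is compound Poisson with jumps at most $1/2$. If $R_n^*\ge x$ and $(1-1/x)^2\le sQ_n^*\le1$, then $\xi^{(s)}\ge(x^2-1)/2$. Therefore
$$1\{R_n^*\ge x,\ s_0Q_n^*\ge1\}\le ex\int_0^{s_0}\sum_iX_i^2e^{-sX_i^2}\,1\{\xi^{(s)}\ge(x^2-1)/2\}\,ds.$$
Take expectations and apply the Mecke formula. Since one point contributes at most $1/2$ to $\xi^{(s)}$,
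$$\tfrac12e^{-h}\le ex\int_0^{s_0}n\psi'(s)\,P(\xi^{(s)}\ge x^2/2-1)\,ds.$$
So $P(\xi^{(s)}\ge x^2/2-1)\ge e^{-h}/(2ex(h+2))$ for some $s$. Now apply (7) and then (6). ∎

## 3.3 Moments

Suppose that $R_n/K_n$ is tight, where the constants $K_n$ satisfy
$$c\le K_k\le CK_n\max(k/n,n/k)^{1/4}\quad\text{for all }k,n\ge1.\tag{8}$$
We write negative powers of $Q_n$ as Laplace integrals, a device used in [8] and [12].

**Lemma 5** *Under this assumption, suppose that along a subsequence $K_n$ is bounded and $|R_{\tau n}|\Longrightarrow Y$ for every $\tau>0$, with the same nonconstant $Y$. Then $Y$ has all moments and $x=EY^2\ge1$. Moreover,*
$$EY^6=(1+2\rho(3x-1))EY^4+24(x-1)(\rho x+\tfrac14)^2,\qquad\text{where }\rho=\frac{E(Y^2-1)^2}{2x(3x-2)}.\tag{9}$$
*If the subsequence is the whole sequence, then (A) holds.*

**Proof.** With $\psi$ as above, put
$$c_j(s)=s^{j/2}E(X^je^{-sX^2})/\psi(s),\qquad g=c_1^2/c_2,\qquad v=n\psi(s).$$
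Then $c_2=s\psi'/\psi\in(0,1]$ and $d\log v=c_2\,d\log s$. We also have
$$sc_j'=(j/2-c_2)c_j-c_{j+2}\quad(j\ge1),\qquad|c_j|\le j^{j/2}\frac{s\psi'(s/2)}{\psi(s)}\le2j^{j/2}\quad(j\ge2).\tag{10}$$
Under the law with density $e^{v-sQ_n^*}$, the variable $\sqrt sS_n^*$ has cumulants $vc_j$, and $sQ_n^*$ has mean $vc_2$.

*Convergence of moments.* Take $v=1$ for the moment, so that the density is at most $e$. The Chebyshev and Markov inequalities give
$$P\big(|R^*_{1/\psi(s)}|\ge(\sqrt{g(s)}-2)/2\big)\ge1/(2e).$$
Hence $g(s)\le CK_{1/\psi(s)}^2$. Along our subsequence, (8) now gives $g\le C(v^{1/2}+v^{-1/2})$.

Summing over the partitions $\Pi$ of $\{1,\dots,2k\}$, we have
$$E(R_n^*)^{2k}=\frac1{(k-1)!}\int_0^\infty e^{-v}\sum_\Pi\prod_{B\in\Pi}vc_{|B|}(s)\,\frac{ds}s.\tag{11}$$
By (10) and $(vc_1)^2=vg\cdot ns\psi'(s)$, the integrand is at most $C(1+v)^Ce^{-v}n\psi'(s/2)\,ds$. With $u=n\psi(s/2)\in[v/2,v]$, this is at most $C(1+u)^Ce^{-u}du$. So all moments are bounded, and small and large $v$ contribute uniformly little. The same holds at $\tau n$, and the even moments converge to those of $Y$.

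*Convergence of the $c_j$.* Regard $g$ and $c_j$ as functions of $v\in(0,nP(X\ne0))$, and put $\gamma=x-1$. The case $k=1$ of (11) gives, for every $\tau$,
$$\int\tau^2vg\,e^{-\tau v}dv\to\gamma.$$
Thus $\gamma\ge0$. By the continuity theorem for Laplace transforms, $g\,dv\to\gamma\,dv$ vaguely on $(0,\infty)$.

Fix a compact range of $v$ and $\epsilon>0$. By (10), around each point with $c_2\ge\epsilon$ there is an interval of fixed length in $\log v$ on which $c_2\ge\epsilon/2$ and $g$ is uniformly Lipschitz. Hence $c_2(g-\gamma)\to0$ locally uniformly.

Next use $S^2-Q=\sum_{i\ne j}X_iX_j$. Under the tilted law, $s(S_n^{*2}-Q_n^*)$ has second moment $v^4c_1^4+4v^3c_1^2c_2+2v^2c_2^2$. Integrating as in (11), we get for every $\tau$
$$\int c_2\,G(\tau v)\frac{dv}v\to E(Y^2-1)^2,\qquad G(v)=(\gamma^2v^4+4\gamma v^3+2v^2)e^{-v}.$$
The Mellin transform of the kernel is
$$\int_0^\infty G(v)v^{i\omega}\frac{dv}v=\Gamma(2+i\omega)\big[\gamma^2(3+i\omega)(2+i\omega)+4\gamma(2+i\omega)+2\big].$$
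The bracket has imaginary part $(5\gamma^2+4\gamma)\omega$. It equals $2x(3x-2)$ when $\omega=0$, and $2$ when $\gamma=0$. So the transform has no real zero.

By Wiener's Tauberian theorem, every weak-$*$ limit of the bounded functions $c_2$ is the constant $\rho>0$ of (9). The derivative of $c_2^2$ with respect to $\log v$ is $2sc_2'$, which is bounded. Hence $c_2\to\rho$ and $c_1^2\to\gamma\rho$ locally uniformly. Along a further subsequence $c_1\to w_0$, where $w_0^2=\gamma\rho$.

By (10), second derivatives in $\log s$ are locally bounded. So $sc_j'\to0$ whenever $c_j$ tends to a constant. By induction all $c_j$ tend to constants $\bar c_j$, and $\bar c_{j+2}=(j/2-\rho)\bar c_j$.

*The identity.* The entire function $\Lambda(\lambda)=\sum_{j\ge1}\bar c_j\lambda^j/j!$ satisfies $\Lambda''=\rho(1-\Lambda)+\lambda\Lambda'/2$. Hence $w=\Lambda'/(1-\Lambda)=\sum w_j\lambda^j$ satisfies $w'=\rho+\lambda w/2+w^2$. Comparing coefficients gives
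$$w_1=\rho x,\qquad w_2=w_0(w_1+\tfrac14),\qquad2w_0w_4=w_0^2w_3+w_2^2,\qquad5w_5=(\tfrac12+w_0^2+2w_1)w_3+2w_2^2.$$
Passing to the limit in (11) and expanding $-\log(1-\Lambda)$, we find
$$EY^{2k}=\frac{1}{(k-1)!\,\rho}\sum_\Pi(|\Pi|-1)!\prod_{B\in\Pi}\bar c_{|B|}=\frac{(2k-1)!}{(k-1)!\,\rho}\,w_{2k-1}.$$
So $EY^4=6w_3/\rho$ and $EY^6=60w_5/\rho$, and (9) follows.

*The whole sequence.* In this case $c_2(s)\to\rho$ and $c_1^2(s)\to\gamma\rho$ as $s\downarrow0$. By continuity $c_1(s)$ converges, and then so does every $c_j(s)$. Choose $s_n$ with $n\psi(s_n)=1$. For $y>0$ we have $n\psi(ys_n)\to y^\rho$ and
$$E\exp(i\lambda\sqrt{s_n}S_n^*-ys_nQ_n^*)\to\exp\big(y^\rho(\Lambda(i\lambda/\sqrt y)-1)\big).$$
Thus $s_nQ_n^*$ is tight, and so is $\sqrt{s_n}S_n^*=R_n^*\sqrt{s_nQ_n^*}$. The display determines their joint limit. Its first coordinate is nondegenerate because $\Lambda''(0)=\rho>0$. Lemma 1 now gives (A). ∎

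# 4 Applications

## 4.1 The case where $Q_n$ is relatively stable

Call $X$ *exceptional* if $\mu_2<\infty$, $\mu\ne0$ and $X^2-2\mu_2X/\mu+\mu_2=0$ a.s. Such an $X$ takes two values. An example is $P(X=1)=3/4$, $P(X=3)=1/4$. The direct half of the next result is essentially known, see [2], [15], [16].

**Proposition 6** *Let $U\in RV(0)$ and $\mu\ne0$. Each of $T(n)$, $SV(n)$, $t(n)$, $t^2(n)$ has a limit law iff $X^2\in D(\rho)$ for some $\rho$. The limit is an affine image of $Y(\rho)$, or of $\chi_1^2$ if $X$ is exceptional.*

**Proof.** Choose $x_n$ with $nU(x_n)=x_n^2$, and put $u_n=U(x_n)$ and $\eta_n=\sqrt{u_n/n}$. Then $Q_n/(nu_n)\xrightarrow{P}1$ and $\overline X=\mu+O_P(\eta_n)$. Hence
$$G_n:=\mu^2nT(n)/u_n=Q_n/(nu_n)+O_P(\eta_n).\tag{12}$$
With probability tending to 1, the other statistics are deterministic multiples of powers of $G_n-\mu^2/u_n$. Since $\lim\mu^2/u_n<1$, the delta method reduces the problem to $G_n$.

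If $EX^4<\infty$, apply the central limit theorem to the identity
$$\overline X^2\Big(nT(n)-\frac{\mu_2}{\mu^2}\Big)=\frac1n\sum_{i=1}^n\Big(X_i^2-\frac{2\mu_2}\mu X_i+\mu_2\Big)-\frac{\mu_2}{\mu^2}(\overline X-\mu)^2.$$

Now let $EX^4=\infty$, and put $U_4(y)=E\min(X^4,y^4)$. For each $M$, Hölder's inequality gives
$$U(y)\le M^2+\big(E(|X|;|X|>M)\big)^{2/3}U_4(y)^{1/3}.$$
Hence $U^3=o(U_4)$.

Put $y_n^2=nu_n\eta_n=\sqrt{nu_n^3}$. Suppose that $Q_n/y_n^2$, suitably centered, is tight along a subsequence. The usual necessary condition for tightness of row sums gives $nU_4(y_n)\le Cy_n^4$. So $U_4(y_n)\le Cu_n^3$ and $nH(y_n)\le C$. Then $Q_n=\sum\min(X_i^2,y_n^2)$ with probability at least $c$, and Markov's inequality gives $u_n\le CU(y_n)$. This contradicts $U^3=o(U_4)$.

Consequently, if either $G_n$ or $Q_n/(nu_n)$ has a limit law with scale $a_n$, then $\eta_n=o(a_n)$. By (12), the other sequence has the same limit law. ∎

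## 4.2 Asymptotic behaviour of $T(n)$, $SV(n)$, $t(n)$ and $t^2(n)$

**Theorem 7** *Let $X$ be any nonconstant real random variable.*

*(i) $t(n)$ has a limit law iff (A), (B) or (C) holds.*

*(ii) $t^2(n)$ has a limit law iff (A) or (B) holds.*

*(iii) Each of $T(n)$ and $SV(n)$ has a limit law with no atom at the left endpoint of its support iff (A) or (B) holds. The restriction on the limit can be dropped whenever $T(n)$ is tight, in particular if $X\ge0$ or if $X$ has a finite nonzero mean.*

*Up to an affine map, the limit of $t(n)$ is as follows.*

| Case | Limit |
|---|---|
| (A) | $L_1/\sqrt{[L]_1}$, with $L$ strictly stable |
| (B), $\rho<1$ | $Y(\rho)^{-1/2}$, with $Y(\rho)$ positive and strictly stable |
| (B), $\rho\ge1$, $X$ not exceptional | $Y(\rho)$ |
| (B), $X$ exceptional | $\chi_1^2$ |
| (C) | $\pm1$, with probabilities $p$ and $1-p$ |

**Proof.** *Sufficiency.* This direction follows known lines [2], [4], [12], [15], [16].

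Under (A), use (J). The limit of $R_n$ is finite, nonzero a.s. and unbounded.

Under (B) with $\rho<1$, Lemma 2(i) lets us replace $S_n$ by $d_n$. Moreover $Q_n$, suitably scaled, converges to $Y(\rho)$, and $R_n^2/n\xrightarrow{P}0$.

Under (B) with $\rho\ge1$ we have $U\in RV(0)$. Also $\mu\ne0$, since otherwise $R_n$ would be tight. So Proposition 6 applies.

If $H\in RV(0)$, then $R_n-\operatorname{sgn}X_{(1)}\xrightarrow{P}0$. Put $F_+(u)=P(X_1>0,V_1\le u)$. Then
$$P(X_{(1)}>0)=\int_0^1 n(1-u)^{n-1}dF_+(u),\qquad F_+(H(x))=P(X>x).$$
Since $H(x-)\sim H(x)$, Karamata's Tauberian theorem shows that
$$P(X_{(1)}>0)\to p\iff P(X>x)/H(x)\to p.\tag{13}$$
This covers (C).

*Necessity.* If $\mu_2<\infty$, then either $\mu=0$ and (A) holds, or $\mu\ne0$ and Proposition 6 gives (B). So let $EX^2=\infty$. Truncation and Cauchy–Schwarz give $R_n^2/n\xrightarrow{P}0$. Up to a deterministic factor, our statistic is therefore
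$$W_n=f(R_n)(1+o_P(1)).$$
For $t(n)$ we have $f(x)=x$, and we put $r=1$. For $t^2(n)$, $SV(n)$ and $T(n)$ we have $f(x)=|x|^r$ with $r=2,-1,-2$, respectively.

Assume (1). If $r=1$ and $Z$ is unbounded, we may assume that it is unbounded above, replacing $X$ by $-X$ if necessary. If $Z$ is bounded below, translate it so that its left endpoint is $0$. Put
$$K_n=(a_n+|b_n|)^{1/r},\qquad\vartheta_n=a_n/(a_n+|b_n|).$$

**Step 1: $R_n/K_n$ is tight and $K_n\ge c$.** Tightness is clear for $r>0$. For $r<0$, the limit points of $W_n/K_n^r$ have the form $aZ+b\ge0$ with $a+|b|=1$. Under the restriction in (iii) they have no atom at $0$, which again gives tightness. Lemma 3(i) excludes $R_n\xrightarrow{P}0$ along a subsequence, so $K_n\ge c$.

Now let $r<0$ and assume instead that $T(n)$ is tight. Then $K_n\ge c$ by (T). If $R_n/K_n$ is not tight, some subsequential limit of $|R_n|/K_n$ has mass $q\in(0,1)$ at $\infty$. Apply Lemma 2(ii) with $e_n/K_n\to\infty$ slowly enough. Then $Q(\tau)\in\{0,\infty\}$ and $P(Q(\tau)=0)=q^\tau$. So the limit of $W_{\tau n}/e_n^r$ is finite with probability $q^\tau<1$. For small $\tau$ this contradicts (T).

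Lemma 1 and (T) now give
$$\big((a_k,b_k)-(a_n,b_n)\big)/K_n^r\to0\quad\text{when }k/n\to1.\tag{14}$$

Call a subsequence *near* if $K_n$ is bounded on it, and *far* if $K_n\to\infty$ on it.

**Step 2: near subsequences.** After refining a near subsequence, we have $R_n\Longrightarrow R$, $(a_n,b_n)\to(a,b)$ and $f(R)\overset d=aZ+b$. Call $(a,b)$ a *near limit*.

We have $a>0$. Otherwise $f(R)$ is constant and $|R|=1$. The delta method would then turn (1) into a limit law for $|R_n|$, contrary to Lemma 3(i).

If $r\ne1$, it follows that $|R|$ is nonconstant and hence unbounded. So $b=0$ for $r<0$, and $b=\ell^2$ for $r=2$, with $\ell$ as in Lemma 3.

**Step 3: far subsequences.** Refine a far subsequence by Lemma 2(ii), with $e_n=K_n$. Step 1 gives $Q(1)>0$ a.s. The definition of $K_n$ gives $P(Q(1)<\infty)>0$, and $Q(1)<\infty$ a.s. if $r<0$. These properties pass to every $Q(\tau)$. By (T),
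$$f\big(\varepsilon\tau/\sqrt{Q(\tau)}\big)\overset d=a(\tau)Z+b(\tau),\qquad(a(\tau),b(\tau))=\lim\,(a_{\tau n},b_{\tau n})/K_n^r.$$
There are three possibilities.

*(D) $Q$ is deterministic.* Then $\vartheta_{\tau n}\to0$ and $K_{\tau n}/K_n\to\sqrt\tau$.

*(S) $Q$ is random, and either $r>0$ or $Q$ has no drift.* A random subordinator has unbounded marginals, with left endpoint $0$ if it has no drift. So $0$ is an endpoint of the support of $a(\tau)Z+b(\tau)$, on the same side for all $\tau$. Hence the laws of the $Q(\tau)$ differ only by scale.

Thus $Q$ is finite and strictly stable, of some index $\rho<1$. By our normalization $b(\tau)=0$, and $Z$ is distributed as a positive multiple of $Q(1)^{-r/2}$. In particular $Z$ determines $\rho$. We have $\vartheta_{\tau n}\to1$ and $K_{\tau n}/K_n\to\tau^{1-1/(2\rho)}$.

*(M) $Q$ is random, $r<0$, and $Q$ has drift $d>0$.* We show that this cannot occur. Comparing left endpoints gives
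$$\Big(\frac{Q(\tau)}{d\,\tau}\Big)^{-r/2}\overset d=1+u(\tau)Z,\qquad u(\tau)=\frac{a(\tau)}{b(\tau)}\in(0,\infty).$$
As $\tau\to0$ we have $Q(\tau)/\tau\xrightarrow{P}d$, so $u(\tau)\to0$. By the delta method, $Z$ is a limit of affine images of $Q(\tau)$, and therefore stable. Being nonnegative and nondegenerate, it has infinite mean. Since $-r/2\le1$, also $EQ(1)=\infty$. Hence $u(\tau)\to\infty$ as $\tau\to\infty$.

Now $\vartheta_{\tau n}\to u(\tau)/(1+u(\tau))$, so $0$ and $1$ are both limit points of $(\vartheta_n)$. By (14) there are $n_j<n_j'$, tending to infinity, with
$$\vartheta_{n_j}\to\tfrac12,\qquad\vartheta_{n_j'}\to0,\qquad\vartheta_k\le\tfrac12\ \text{ for }n_j\le k\le n_j'.$$
By Step 2 the sequence $(n_j)$ is far. After refinement it must be of kind (M). Its function $u$ is positive, so $n_j'/n_j\to\infty$. Hence $u(\tau)\le1$ for all $\tau\ge1$, a contradiction.

**Step 4: the case $K_n\to\infty$.** Suppose first that (D) occurs. By Step 3, (14) and a subsequence argument, there is a $K^*$ such that $K_n\ge K^*$ and $\vartheta_n\le1/2$ imply
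$$\vartheta_k\le1/2\quad\text{and}\quad K_k\ge1.1K_n\qquad(2n\le k\le4n).$$
Iteration gives $K_n\to\infty$, and only (D) occurs. So $|R_n|/K_n\xrightarrow{P}1$. Lemma 2(i) gives (2) and $K_n^2Q_n/d_n^2\xrightarrow{P}1$. Hence $U\in RV(0)$, and $\mu\ne0$ because $R_n$ is not tight. Proposition 6 gives (B).

Suppose next that only (S) occurs and $K_n\to\infty$. Then $|R_n|/K_n\Longrightarrow Z^{1/r}$. Again (2) holds, and $K_n^2Q_n/d_n^2$ converges to a stable law. So (B) holds.

From now on suppose that $K_n\not\to\infty$. If $K_n$ is unbounded, only (S) occurs, and we claim that $\rho=1/2$. If $\rho>1/2$, the same iteration would give $K_n\to\infty$. If $\rho<1/2$, then $\lim K_{n/2}/K_n>1$ along the record values of $K_n$, which is impossible. Since $Y(1/2)^{-1/2}$ is half-normal, we conclude that
$$\text{either $K_n$ is bounded, or $Z^{1/r}$ is half-normal.}\tag{15}$$
In the second case $K_{\tau n}/K_n\to1$ along far subsequences. So in both cases there is a $K^*$ such that $K_k>K^*$ and $k/2\le n\le2k$ imply $K_k\le2^{1/4}K_n$. Iteration gives (8).

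**Step 5: the case where $r=1$ and $Z$ is bounded.** By (15), $K_n$ is bounded. By Step 2 and Lemma 3(i), every near limit has $aZ+b$ supported exactly on $\{-1,1\}$. This determines $(a,b)$, so the whole sequence $R_n$ converges. Lemma 3(i) gives $H\in RV(0)$, and (13) gives (C).

It remains to prove (A) in all other cases.

**Step 6: near limits are unchanged when $n$ is replaced by $\tau n$.** For $r=2$, Lemma 3(ii) and (8) show that every near limit has $b\in\{0,1\}$.

Put $Y_0=Z^{1/r}$. For a near limit put $Y=(aZ+b)^{1/r}$. This has the law of $R$ if $r=1$ and of $|R|$ otherwise. As $Y_0\to\infty$,
$$Y=\alpha Y_0+\beta+o(1),$$
where $\alpha=a^{1/r}$, and $\beta=b$ if $r=1$, $\beta=0$ otherwise.

The variable $Y_0$ is unbounded above, so $h(z)=-\log P(Y_0>z)$ is finite. Giné, Götze and Mason [9] proved that if $(R_n)$ is tight, then $\sup_nEe^{\lambda R_n^2}<\infty$ for some $\lambda>0$. Together with (15), this gives
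$$h(z)\ge cz^2\quad\text{for large }z.\tag{16}$$

Call $(a,b),(a',b')$ a *$\tau$-pair* if they are the limits of $(a_n,b_n)$ and $(a_{\tau n},b_{\tau n})$ along one near subsequence. By (8), every near limit is the first member of a $\tau$-pair, and the second member is again a near limit. To a $\tau$-pair attach the affine map
$$\phi(z)=\big(\sqrt\tau(\alpha z+\beta)-\beta'\big)/\alpha'.$$
Apply Lemma 4 to $X$ or, if $r\ne1$, to whichever of $\pm X$ gives the larger tail. Let $n\to\infty$. For each $\epsilon>0$ and all large $z$ we get
$$h(\phi(z)-\epsilon)\le\tau h(z)+C\log(z+h(z)).\tag{17}$$
The reversed pair is a $1/\tau$-pair, so (17) also holds with $\phi^{-1}$ and $1/\tau$.

We claim that $\phi$ depends only on $\tau$. Otherwise two such maps can be labelled so that $\phi_2^{-1}(\phi_1(z))\ge z+2\delta$ for large $z$, with $\delta>0$. Two applications of (17) give
$$h(z+\delta)\le h(z)+C\log(z+h(z)).$$
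By (16), this implies $\sqrt{h(z+\delta)}-\sqrt{h(z)}\to0$. Hence $h(z)=o(z^2)$, contrary to (16).

In particular $\alpha'/\alpha=q(\tau)$ depends only on $\tau$, and $q(1/\tau)=1/q(\tau)$. If $K_n$ is bounded, then $\alpha\le\sup K_n$ for all near limits, and iteration gives $q\le1$. If $Y_0$ is half-normal, then $h(z)\sim cz^2$, and (17) gives $q\ge1$. Either way $q\equiv1$, so $a'=a$.

It remains to show that $b'=b$.

- For $r<0$, both are $0$.
- For $r=2$, the numbers $b_k$ with $k$ between $n$ and $\tau n$ accumulate only at $0$ and $1$. By (14) their increments tend to $0$, so $b'=b$.
- For $r=1$, the claim with $\tau=4$ gives a constant $B$ such that $b'/a-B=2(b/a-B)$ for every $4$-pair. After $j$ steps the difference is multiplied by $2^j$, whereas (8) bounds it by $C2^{j/2}$. So $b=Ba$ for every near limit, and $b'=b$.

**Step 7: conclusion.** By Step 6, Lemma 5 applies to every near limit. There is a fixed variable $Z'\ge0$ such that every near limit has
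$$R^2\overset d=b_0+a_0Z',\qquad a_0>0,\quad b_0\in\{0,1\}.$$
Namely, $Z'=(Z+B)^2$ for $r=1$ and $Z'=Z^{2/r}$ otherwise.

Fix $b_0$ and parametrize these laws by $x=ER^2$. Then $ER^4$ and $ER^6$ are polynomials in $x$, and
$$E(R^2-1)^2=(x-1)^2+\frac{\operatorname{Var}Z'}{(EZ')^2}\,(x-b_0)^2.$$
This polynomial does not vanish at $x=2/3$. So $\rho$ in (9), viewed as a rational function of $x$, has a simple pole there. The right side of (9) then has a double pole at $2/3$, while the left side is a polynomial. Hence (9) holds for only finitely many $x$.

Along far subsequences $|R_n|\xrightarrow{P}\infty$. So the laws of $|R_n|$ on $[0,\infty]$ have only finitely many limit points. By Lemma 1 the distance between consecutive laws tends to $0$, so there is just one. A near subsequence exists, and therefore $|R_n|$ converges to a finite nonconstant variable and $K_n$ is bounded. The last assertion of Lemma 5 gives (A). ∎

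## 4.3 Nonnegative variables and the non-central case

**Corollary 8** *Let $X\ge0$. The following are equivalent.*

*(i) $(X,X^2)$ is in a bivariate domain of attraction with nondegenerate stable marginals.*

*(ii) $X^2\in D(\rho)$ for some $\rho\in(0,2]$.*

*(iii) At least one of $T(n)$, $SV(n)$, $t(n)$, $t^2(n)$ has a limit law.*

*(iv) All four have a limit law.*

**Proof.** The equivalence of (i) and (ii) is [15, Theorem 3]. For $X\ge0$, (C) is impossible, and (A) is equivalent to $X^2\in D(\rho)$ with $\rho<1/2$. If $X^2\in D(\rho)$ with $\rho\ge1/2$, then (2) holds: by Karamata's theorem if $\rho=1/2$, and because $0<\mu<\infty$ if $\rho>1/2$. Since $T(n)\le1$, Theorem 7 applies without restriction. ∎

**Corollary 9** *Let $X$ be real with finite mean $\mu\ne0$. Each of the four statistics has a limit law iff $X^2\in D(\rho)$ for some $\rho$. The limit is normal iff $X^2\in D(2)$ and $X$ is not exceptional.*

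**Proof.** Here $m(x)\to\mu$ and $U(x)=o(x)$, so (2) holds and $T(n)\xrightarrow{P}0$. This excludes (A) and (C). Apply Theorem 7. ∎

# 5 Concluding remarks

1) For real $X$, bivariate attraction of $(X,X^2)$ is not necessary. Suppose that $H\in RV(-\alpha)$ with $1<\alpha<2$, that $\mu\ne0$, and that $P(X>x)/H(x)$ has no limit. Then $X$ is in no domain of attraction, but (B) holds.

2) The restriction in Theorem 7(iii) is used only in Step 1, to control cancellation between large terms of opposite sign. We do not know whether it can be removed when $T(n)$ is not tight.

3) The sample dispersion $SD(n)$, also studied in [15], is not a function of $R_n$. We do not prove a converse for it.
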